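\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rang}[2]{[#1\!:\!#2]}
\newcommand{\St}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kmax}{\kappa^{\rm max}}

\title{Geometric ergodicity of Rao and Teh's algorithm\\ on infinite state spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
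\maketitle

\begin{abstract}
\citet{MN2017} proved that Rao and Teh's sampler for hidden Markov jump processes is geometrically ergodic if the
state space is finite and the intensities are bounded and uniformly irreducible. We extend their theorem to linear
population processes, which have infinitely many states and unbounded intensities and need not be irreducible. The
proof derives a Poincar\'e inequality by pruning genealogical trees. For bounded intensities on an arbitrary countable
space we find a sharp threshold: uniformization is geometrically ergodic for all models with bounded likelihood
if and only if its rate is at least twice the maximal leaving intensity.
\end{abstract}

\section{Introduction}\label{sec: intro}

Many Markov jump processes (MJPs) used in applications count something: molecules, customers or members of a
population. Their state spaces are infinite, and their intensities often grow with the counts. When such a process
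is observed only partially, the posterior distribution of its trajectory usually has to be explored by simulation.
The sampler of \citet{RT2012,RT2013} alternately adds virtual jumps to the current trajectory and redraws the states
on the resulting grid. Its state-dependent version was meant to handle unbounded intensities, and \citet{RT2012}
applied it to the $M/M/\infty$ queue. For the version based on uniformization, \citet{RT2013} recommended, on empirical
grounds, a rate equal to twice the maximal leaving intensity.

The known results on the rate of convergence concern finite state spaces. \citet{MN2016} obtained geometric ergodicity
for homogeneous processes and uniformization. The closest work to ours is \citet[Th.\ 1]{MN2017}, which allows
time-dependent intensities and state-dependent thinning. It requires the intensities to be bounded from above, and
bounded from below by a fixed irreducible matrix. \citet{ZR} proved geometric ergodicity of a related algorithm which
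also updates unknown parameters, again for finitely many states. \citet{PK} developed samplers of this kind for
countable population models and noted that they are ergodic. We know of no geometric bound for Rao and Teh's algorithm
on an infinite state space.

We give such bounds in two settings. The first is that of multitype populations with immigration, births, deaths and
changes of type, observed exactly or with noise at discrete times. A finite MJP is a population with one member, so this
result contains the theorem of \citet{MN2017} and shows that irreducibility can be dropped from it. The second setting is
that of bounded intensities on any countable space, with any bounded likelihood. There the recommended factor $2$ turns
out to be an exact threshold. From $2$ upwards we get an explicit spectral gap, and for each factor between $1$ and $2$
we give an irreducible example in which geometric ergodicity fails.

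The earlier proofs use a drift condition which rests on uniform mixing of the skeleton chain, and this is not available
here. We work instead with the Dirichlet form of a two-component Gibbs sampler \citep{LWK} and bound it by a path argument
in the spirit of \citet{DS}. Our paths dismantle a genealogical tree in a depth-first order suggested by the contour of
splitting trees \citep{Lambert}. The parameters of the process are taken as known. Models which have both unbounded and
nonlinear intensities, such as predator--prey systems, are not covered.

Sections~\ref{sec: MJP} and \ref{sec: thin} describe the models and the algorithm. Population processes are treated in
Section~\ref{sec: main}, and the threshold for bounded intensities in Section~\ref{sec: bounded}.

We write $\rang{i}{j}=\{i,\ldots,j\}$, $|s|$ for the $\ell_1$ norm of a vector and $|V|$ for the size of a set. The
integral of $f$ with respect to a measure $\Pi$ is $\Pi(f)$. The letter $C$ denotes finite constants which may change
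from line to line.

\section{Hidden Markov jump processes}\label{sec: MJP}

Let $\{X(t),0\leq t\leq\tau\}$ be a non-explosive MJP on a countable set $\St$, with initial distribution $\nu$ and
measurable intensities $Q(t;s,s')$, $s\neq s'$. The leaving intensity $Q(t;s)=\sum_{s'\neq s}Q(t;s,s')$ is assumed
bounded in $t$ for each $s$. A trajectory is a right-continuous function $x:[0,\tau]\to\St$ with a finite set
$J(x)\subset(0,\tau]$ of jump times.

Densities are taken with respect to the measure $\Lambda$ on finite subsets of $(0,\tau]$ defined by
\[
 \int g(V)\Lambda(\dd V)=\sum_{n\geq0}\frac1{n!}\int_{(0,\tau]^n}g(\{u_1,\ldots,u_n\})\,\dd u_1\cdots\dd u_n .
\]
Almost every $V$ is disjoint from any given finite set. The binomial formula gives the standard identity
\begin{equation}\label{eq: split}
 \iint g(D,V)\Lambda(\dd D)\Lambda(\dd V)=\int\sum_{D\subseteq W}g(D,W\setminus D)\,\Lambda(\dd W),\qquad g\geq0 .
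\end{equation}
With $\Lambda$ for the jump times and counting measure for the states, $X$ has the density
\[
 p(x)=\nu(x(0))\prod_{t\in J(x)}Q(t;x(t-),x(t))\,\exp\Big[-\int_0^\tau Q(t;x(t))\dd t\Big].
\]
The data are fixed and enter through a likelihood $L(x)\geq0$ with $0<Z:=\Ex L(X)<\infty$. The posterior
distribution $\Pi$ has the density $\pi(x)=p(x)L(x)/Z$. In Section~\ref{sec: main} we assume that
\begin{equation}\label{eq: obs}
 L(x)=\prod_{j=1}^kL_j(x(t_j)),\qquad 0\leq t_1<\cdots<t_k\leq\tau,\quad L_j:\St\to[0,\infty).
\end{equation}

A \emph{linear population process} has the state space $\St=\{0,1,\ldots\}^d$, where $s_a$ is the number of individuals
of type $a\in\rang1d$. An individual of type $a$ changes its type to $a'\in\rang0d\setminus\{a\}$ at rate
$\mu(t;a,a')$, where type $0$ means death. It gives birth to a child of type $a'\in\rang1d$ at rate $\lambda(t;a,a')$.
Immigrants of type $a'$ arrive at rate $\iota(t;a')$. With $e_1,\ldots,e_d$ the unit vectors and $e_0=0$,
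\[
 Q(t;s,s-e_a+e_{a'})=s_a\mu(t;a,a'),\qquad Q(t;s,s+e_{a'})=\iota(t;a')+\sum_{a=1}^ds_a\lambda(t;a,a').
\]
The functions $\mu,\lambda,\iota$ are nonnegative, measurable and bounded, and otherwise arbitrary. This class contains
linear birth--death--immigration processes, networks of infinite-server queues and the first-order reaction networks of
\citet{GLO}, including the usual linear models of gene expression.

\section{Dependent thinning and Rao and Teh's algorithm}\label{sec: thin}

In dependent thinning \citep{RT2012}, potential jumps arrive at a rate $R(t;s)>Q(t;s)$ while the process is in state
$s$. A potential jump leads to $s'\neq s$ with probability $Q(t;s,s')/R(t;s)$, and otherwise it is virtual. Constant
$R$ corresponds to uniformization. Put
\[
 \kappa(t;s)=R(t;s)-Q(t;s),\qquad \kappa_x(t)=\kappa(t;x(t)),\qquad \kappa_x^V=\prod_{t\in V}\kappa_x(t).
\]
We always assume that $\kappa(\cdot\,;s)$ is measurable and bounded away from $0$ and $\infty$ for each $s$. Given
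$X=x$, the virtual jumps form a Poisson process with intensity $\kappa_x$, whose density is
$p_x(V)=\kappa_x^V\exp[-\int_0^\tau\kappa_x(t)\dd t]$. The joint posterior density of the trajectory and the set $T$ of
potential jumps, and its marginal, are therefore
\[
 w(x,T)=\pi(x)\,p_x(T\setminus J(x))\,\Ind(J(x)\subseteq T),\qquad w(T)=\sum_xw(x,T).
\]
The sum is finite under the assumptions of each of our theorems. Algorithm~\ref{alg: RT} is the Gibbs sampler for $w$.

\begin{algorithm}[ht]
\caption{One iteration of Rao and Teh's algorithm.}\label{alg: RT}
\begin{algorithmic}
 \STATE \textbf{input:} a trajectory $x$.
 \STATE (V) Draw $V$ from $p_x$ and put $T=J(x)\cup V$.
 \STATE (S) Draw $x'$ with probability $w(x',T)/w(T)$.
 \RETURN $x'$.
\end{algorithmic}
\end{algorithm}

For a linear population process with finitely supported $\nu$, only finitely many states can be reached on a given grid.
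Under \eqref{eq: obs}, stage (S) is then carried out exactly by forward filtering and backward sampling.

Call $x$ \emph{admissible} if $w(J(x))>0$. Since $V$ is empty with positive probability, these are precisely the inputs
for which the algorithm is well defined. Every $x$ with $\pi(x)>0$ is admissible, and every output satisfies
$\pi(x')>0$. The transition kernel is
\[
 Af(x)=\int p_x(V)\hat f(J(x)\cup V)\Lambda(\dd V),\qquad\text{where}\quad
 \hat f(T)=\sum_yf(y)\frac{w(y,T)}{w(T)},
\]
with $\hat f(T)=0$ if $w(T)=0$. It is self-adjoint and positive on $L^2(\Pi)$, see \eqref{eq: form} below. Its spectral
gap $\Gap(A)$ is the infimum of $\Pi(f(f-Af))/\Var_\Pi(f)$ over bounded $f$ with positive variance.

\section{Main result}\label{sec: main}

\begin{theorem}\label{th: main}
Let $X$ be a linear population process with a likelihood of the form \eqref{eq: obs}. Suppose that there are
$\epsilon>0$, $c\geq1$ and an integer $n_0\geq1$ such that
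\begin{enumerate}
 \item\label{as: nu} $\nu$ has finite support,
 \item\label{as: kappa} $\kappa(t;s)\geq\epsilon$ and $|\sqrt{\kappa(t;s)}-\sqrt{\kappa(t;s')}|\leq c|s-s'|$ for all
  $t,s,s'$,
 \item\label{as: lik} $L_j(s)\leq cL_j(s')$ for all $j$, whenever $\min(s_a,n_0)\leq s'_a\leq s_a$ for all
  $a\in\rang1d$.
\end{enumerate}
Then $\Gap(A)>0$, and there are $\gamma<1$ and a finite function $M$ such that
\begin{equation}\label{eq: geo}
 \Vert A^m(x,\cdot)-\Pi\Vert_{\rm tv}\leq\gamma^mM(x)\qquad\text{for all $m$ and every admissible $x$.}
\end{equation}
\end{theorem}

Assumption~\ref{as: kappa} holds for $R=\theta Q+\epsilon$ with any $\theta\geq1$. It also holds for $R=\theta Q$ with
any $\theta>1$ if the total immigration rate is bounded away from zero. Assumption~\ref{as: lik} holds if each $L_j$ is
a finite product of factors $\ell(\sum_av_as_a)$, where $v_a\geq0$ and $\ell$ is nonincreasing on some half-line
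$[u,\infty)$. This includes exact, Gaussian, Poisson and binomial observations of some or all of the counts, or of their
sums.

\begin{corollary}\label{cor: finite}
Let $\St$ be finite and let the likelihood be of the form \eqref{eq: obs}. If $R$ is bounded and $R-Q$ is bounded away
from zero, then \eqref{eq: geo} holds.
\end{corollary}

\begin{proof}
Identify $\St$ with $\{e_1,\ldots,e_d\}$ and regard $X$ as one individual which only changes its type. On all other
vectors put $\kappa=1$ and $L_j=0$. Theorem~\ref{th: main} applies with $n_0=1$.
\end{proof}

The hypotheses of \citet[Th.\ 1]{MN2017} are that $R$ is bounded, $Q(t;s)\leq(1-\eta)R(t;s)$ for some $\eta>0$, and
$Q(t;s,s')\geq Q^{\rm min}(s,s')$ for an irreducible $Q^{\rm min}$. They give
$R-Q\geq\eta\min_s\sum_{s'\neq s}Q^{\rm min}(s,s')>0$, so that theorem is a special case of Corollary~\ref{cor: finite}.

The proof of Theorem~\ref{th: main} starts with two lemmas which are valid for any MJP. A spectral gap alone gives
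\eqref{eq: geo} only for $\Pi$-almost every $x$. To reach every $x$, we keep track of the jump times inherited from the
initial trajectory. For a finite set $F\subset(0,\tau]$ define measures $\Pi_F$ and $\Gamma_F$ by
\[
 \Pi_F(f)=\int\sum_{x:J(x)=F\cup W}f(x)\pi(x)\,\Lambda(\dd W),\qquad
 \Gamma_F(g)=\int\sum_xg(x,F\cup W)\,w(x,F\cup W)\,\Lambda(\dd W).
\]
Thus $\Pi_\emptyset=\Pi$, and under every $\Gamma_F$ the conditional expectation of $f(x)$ given $T$ is $\hat f(T)$.
Splitting the last sum according to $G=F\cap J(x)$ and using \eqref{eq: split}, we get
\begin{equation}\label{eq: decomp}
 \Gamma_F(g)=\sum_{G\subseteq F}\int\Pi_G(\dd x)\,\kappa_x^{F\setminus G}\int p_x(V)\,g(x,F\cup J(x)\cup V)\,\Lambda(\dd V).
\end{equation}
Let $\Bd_F$ be the set of bounded measurable $f$ such that $f(x)=0$ unless $F\subseteq J(x)$. If $F\neq\emptyset$, such
functions vanish $\Pi$-almost everywhere. Put
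\[
 \Vert f\Vert_F^2=\Pi_F(f^2),\qquad \En_F(f)=\Gamma_F\big((f-\hat f)^2\big).
\]

\begin{lemma}\label{lem: criterion}
Suppose that
\begin{enumerate}
 \item\label{as: mom} $\int\sup_t\kappa_x(t)^r\,\Pi_F(\dd x)<\infty$ for every finite $F$ and every $r\geq0$,
 \item\label{as: poin} for some $\delta\in(0,1)$ we have $\En_F(f)\geq\delta\Vert f-\Pi(f)\Vert_F^2$ for every finite
  $F$ and every $f\in\Bd_F$.
\end{enumerate}
Then $\Gap(A)\geq\delta$, and for every $\gamma>1-\delta$ there is a finite function $M$ satisfying \eqref{eq: geo}.
\end{lemma}

\begin{proof}
By Condition~\ref{as: mom} and \eqref{eq: decomp}, the measures $\Pi_F$ and $\Gamma_F$ are finite. Functions in $\Bd_F$
vanish $\Pi_G$-almost everywhere for $G\subsetneq F$. So for $f,g\in\Bd_F$, formula \eqref{eq: decomp} gives
\begin{equation}\label{eq: form}
 \Pi_F(g\,Af)=\Gamma_F(g\hat f)=\Gamma_F(\hat g\hat f),\qquad \En_F(f)=\Vert f\Vert_F^2-\Gamma_F(\hat f^2).
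\end{equation}
For $F=\emptyset$ this shows that $\En_\emptyset(f)=\Pi(f(f-Af))$, whence $\Gap(A)\geq\delta$. Let $f\in\Bd_F$ with
$\Pi(f)=0$ and take $g=\Ind(F\subseteq J(\cdot))Af$. Then $\Pi(g)=0$ as well. By \eqref{eq: form}, the Cauchy--Schwarz
inequality and Condition~\ref{as: poin}, $\Vert g\Vert_F^2\leq(1-\delta)\Vert g\Vert_F\Vert f\Vert_F$, that is
\begin{equation}\label{eq: contr}
 \Vert Af\Vert_F\leq(1-\delta)\Vert f\Vert_F .
\end{equation}

For $0\leq f\leq1$ put $u_m=A^m(f-\Pi(f))$, so that $|u_m|\leq1$. Let $a_m(F)=\sup_f\Vert u_m\Vert_F$. We claim that
\begin{equation}\label{eq: root}
 \limsup_{m\to\infty}a_m(F)^{1/m}\leq1-\delta .
\end{equation}
For $F=\emptyset$ this follows from \eqref{eq: contr}. Fix $\theta\in(0,1)$. H\"older's inequality and
Condition~\ref{as: mom} give
\begin{equation}\label{eq: holder}
 \int u_m(x)^2\kappa_x^{F\setminus G}\,\Pi_G(\dd x)\leq C_{F,\theta}\,a_m(G)^{2\theta},\qquad G\subseteq F .
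\end{equation}
For $F\neq\emptyset$ write $u_m=u'+u''$, where $u'=u_m\Ind(F\subseteq J(\cdot))$. We apply \eqref{eq: contr} to $u'$.
For $u''$, Jensen's inequality gives $\Vert Au''\Vert_F^2\leq\Gamma_F((\widehat{u''})^2)\leq\Gamma_F((u'')^2)$, and in the
expansion \eqref{eq: decomp} of the last quantity the term $G=F$ is zero. Hence
\[
 a_{m+1}(F)\leq(1-\delta)a_m(F)+C'_{F,\theta}\sum_{G\subsetneq F}a_m(G)^\theta .
\]
If \eqref{eq: root} holds for the proper subsets of $F$, then the upper limit for $F$ is at most $(1-\delta)^\theta$.
Letting $\theta\to1$ proves \eqref{eq: root} by induction.

Finally let $x$ be admissible and $F=J(x)$. By the Cauchy--Schwarz and Jensen inequalities,
\[
 u_{m+1}(x)^2=\Big(\int p_x(V)\hat u_m(F\cup V)\Lambda(\dd V)\Big)^2
 \leq\Gamma_F(u_m^2)\int\frac{p_x(V)^2}{w(F\cup V)}\Lambda(\dd V).
\]
Choose $y$ with $w(y,F)>0$. Since $w(F\cup V)\geq w(y,F)\kappa_y^V$, the last integral is at most
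$w(y,F)^{-1}\exp\int_0^\tau\kappa_x^2/\kappa_y\,\dd t<\infty$. Now \eqref{eq: decomp}, \eqref{eq: holder} and
\eqref{eq: root} yield $\limsup_m\Vert A^m(x,\cdot)-\Pi\Vert_{\rm tv}^{1/m}\leq1-\delta$.
\end{proof}

The second lemma takes the place of a small set condition. It compares two trajectories on the union of their jump
times.

\begin{lemma}\label{lem: exchange}
Let $B$ be a set of trajectories with $\Pi(B)>0$, and let $b<\infty$ satisfy
\begin{equation}\label{eq: dom}
 \sum_{y\in B:J(y)=V}\pi(y)\leq b\,p_x(V)\qquad\text{for all $x\in B$ and all finite $V$.}
\end{equation}
Put $f_B=\Pi(f\Ind_B)/\Pi(B)$. Then for every finite $F$ and every $f\in\Bd_F$,
\[
 \Vert(f-f_B)\Ind_B\Vert_F^2\leq\frac{2b}{\Pi(B)}\En_F(f).
\]
\end{lemma}

\begin{proof}
Write $\En_F(f)=\sum_{G\subseteq F}I_G$ according to \eqref{eq: decomp}. For $T=J(x)\cup J(y)$ we have
\[
 (f(x)-f(y))^2\leq2(f(x)-\hat f(T))^2+2(f(y)-\hat f(T))^2 .
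\]
Integrate this over $B\times B$ with respect to $\Pi_F(\dd x)\Pi(\dd y)$. In the first term, sum over $y$ with $J(y)=V$
and use \eqref{eq: dom}. The result is at most $2bI_F$. In the second term, sum over $x$ with $J(x)=F\cup V$. By
\eqref{eq: dom} their total weight is at most $b\,p_y(F\cup V)=b\,\kappa_y^Fp_y(V)$, so the result is at most
$2bI_\emptyset$.

If $F=\emptyset$, the left side integrates to $2\Pi(B)\Vert(f-f_B)\Ind_B\Vert_F^2$, and $I_F+I_\emptyset=2\En_F(f)$.
If $F\neq\emptyset$, then $f_B=0$, the left side integrates to $\Pi(B)\Vert f\Ind_B\Vert_F^2$, and
$I_F+I_\emptyset\leq\En_F(f)$.
\end{proof}

In the rest of this section the assumptions of Theorem~\ref{th: main} are in force. We shall connect each trajectory to
one with boundedly many jumps, removing a few jumps at a time. For this we need to distinguish individuals.

Dead individuals are kept, with type $0$. Immigrants are regarded as children of one extra individual, the
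\emph{source}, which never changes and is not counted in the state. The source and the individuals present at time $0$,
listed in order of type, are the \emph{founders}. They form generation $0$. An \emph{event} consists of a time, the
individual which acts, and its action: a change to a given type, or the birth of a child of a given type.

Let $q\geq1$ bound the total rate of events of any one individual. A population started from $i$ individuals has total
rate at most $q(i+l)$ after $l$ events. By comparison with a Yule process,
\begin{equation}\label{eq: yule}
 \begin{minipage}{0.85\textwidth}
 the number of its events during a time at most $\tau$ is stochastically dominated by a sum of $i$ independent
 geometric variables with success probability $\e^{-q\tau}$.
 \end{minipage}
\end{equation}

A \emph{history} $\xi$ consists of an initial state, a finite sequence of events and a marking. The initial state and
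the events determine a trajectory $x$. We write $J(\xi)=J(x)$ for the set of event times and $f(\xi)=f(x)$. The marking
selects, for each $j\in\rang1k$ and $a\in\rang1d$, exactly $\min(x_a(t_j),n_0)$ of the individuals which have type $a$
at time $t_j$. The selected individuals and the founders are called \emph{marked}. Their number is at most
\[
 N=1+\max\{|s|:\nu(s)>0\}+kdn_0 .
\]
Let $p(\xi)$ be the product of $\nu(x(0))$, the rates of the events and $\exp[-\int_0^\tau Q(t;x(t))\dd t]$. Put
\[
 \tilde\pi(\xi)=\frac{p(\xi)}{Z}\prod_{j=1}^k\tilde L_j(x(t_j)),\qquad
 \tilde L_j(s)=L_j(s)\Big/\prod_{a=1}^d\binom{s_a}{\min(s_a,n_0)} .
\]
The sum of $\tilde\pi(\xi)$ over the histories with trajectory $x$ equals $\pi(x)$. The functions $\tilde L_j$ also
satisfy Assumption~\ref{as: lik}, because passing from $s$ to $s'$ does not increase the binomial coefficients. Only
histories with $\tilde\pi(\xi)>0$ are considered below.

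\begin{proposition}[Pruning]\label{pr: prune}
There are constants $h,C<\infty$ and $\rho<1$, a set of \emph{terminal} histories with at most $h$ events each, and a
measurable map $\Psi$ from non-terminal histories to histories, with the following properties.
\begin{enumerate}
 \item\label{pp: local} The trajectory of $\Psi\xi$ arises from that of $\xi$ by omitting at least one and at most $h$
  jumps. The initial state and the times and increments of the other jumps are unchanged.
 \item\label{pp: mass} Let $\varphi_n(\zeta,D)$ be the sum of $\tilde\pi(\xi)/\tilde\pi(\zeta)$ over all $\xi$ such that
  $\Psi^n\xi$ is defined, $\Psi^n\xi=\zeta$ and $J(\xi)\setminus J(\zeta)=D$. Then for all $\zeta$, $D$ and $n\geq1$,
  \[
   \varphi_1(\zeta,D)\leq C,\qquad \int\varphi_n(\zeta,D')\Lambda(\dd D')\leq C\rho^n .
  \]
\end{enumerate}
\end{proposition}

\begin{proof}
We first define $\Psi$. We then show that everything removed by any number of applications of $\Psi$ is attached to a
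part of the remaining genealogy which has bounded length. Property~\ref{pp: mass} will follow from this.

\medskip\noindent\emph{Definition of $\Psi$.}
An individual is \emph{essential} if it is marked or has a marked descendant, and \emph{free} otherwise. Each generation
contains at most $N$ essential individuals. The \emph{core} consists of the essential individuals of generations
$0,\ldots,H$, where $H=d(2N+k+1)$.

Call the intervals $(0,t_1],(t_1,t_2],\ldots,(t_k,\tau]$ \emph{epochs}. If $u<v$ lie in one epoch, then $[u,v)$
contains no observation time. A \emph{loop} of an individual is a nonempty sequence of at most $d$ changes of type which
are consecutive among its events, lie in one epoch, and restore the type it had before them. Any $d+1$ consecutive
changes in one epoch contain a loop, since two of them start from the same type. So an individual with $l$ children and
no loop makes at most $d(k+l+1)$ changes. To \emph{erase} a loop is to omit its events. When there is a choice, we take
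the loop which ends first and, among those, the shortest.

The history $\Psi\xi$ is given by the first applicable rule below. If none applies, $\xi$ is terminal.
\begin{itemize}
 \item[(P1)] Some core individual has a free child. Let $v_1$ be the earliest born of all such children. Let $v_{i+1}$
  be the first child of $v_i$, until a childless $v_r$ is reached. If $v_r$ has a loop, erase it. Otherwise delete $v_r$,
  together with its birth and its changes.
 \item[(P2)] Some core individual has a loop. Erase it.
 \item[(P3)] Some individual is outside the core. Shorten a line of descent as follows.
\end{itemize}
In case (P3) all children of core individuals are essential. A non-core individual of the lowest generation is therefore
essential and belongs to generation $H+1$. Let $u_{H+1}$ be the earliest born individual of that generation, and let
$u_0,\ldots,u_H$ be its ancestors. Call $i\in\rang1H$ \emph{bad} if $u_i$ is marked, or $u_i$ has more than one child, or
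$u_i$ and $u_{i+1}$ are born in different epochs. These three cases account for at most $N$, $N$ and $k$ indices. In the
second case the reason is that different side branches contain different marked individuals. By the choice of $H$, there
are $d$ consecutive indices none of which is bad. Hence there are $1\leq i<i'\leq\min(i+d,H+1)$ such that no index in
$\rang i{i'-1}$ is bad and $u_i$, $u_{i'}$ have the same type at birth. Take the lexicographically first such pair.
Delete $u_i,\ldots,u_{i'-1}$ with all the events they perform. Let $u_{i'}$ be born in place of $u_i$ and keep its type
until its former birth time. Its later life is unchanged.

The three rules remove at most $1+d(k+1)$, $d$ and $d(1+d(k+2))$ events, respectively. A terminal history has at most
$N(H+1)$ individuals, each with at most $N$ children and no loop. So a suitable $h$ exists. Every surviving event keeps
its time, its action and the type of the acting individual, hence also its rate and its increment. This gives
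Property~\ref{pp: local}.

At an observation time, the only effect of $\Psi$ is the removal of some unmarked individuals. We keep the marking
unchanged, and it remains valid. If $\zeta=\Psi^n\xi$, then the states $s$ of $\xi$ and $s'$ of $\zeta$ at time $t_j$
satisfy $\min(s_a,n_0)\leq s'_a\leq s_a$. By Assumption~\ref{as: lik}, $\tilde\pi(\zeta)>0$ and, whatever $n$ is,
\begin{equation}\label{eq: likratio}
 \frac{\tilde\pi(\xi)}{\tilde\pi(\zeta)}\leq c^k\frac{p(\xi)}{p(\zeta)} .
\end{equation}

\medskip\noindent\emph{The exposed set.}
Draw a history as a forest. Each individual is a segment running from its birth time (time $0$ for a founder) to $\tau$,
attached to the segment of its parent. Each point is coloured by the current type. The forest of $\Psi\xi$ is a subforest
of that of $\xi$, with some points recoloured. In case (P3) this is understood as follows. The path from the birth of
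$u_i$ to the birth of $u_{i'}$ is retained and becomes the initial piece of the segment of $u_{i'}$. The later parts of
the segments of $u_i,\ldots,u_{i'-1}$ are cut off.

Let the \emph{exposed set} $U(\xi)$ consist of the segments of the core individuals and, if (P1) applies, of the path
from the birth of $v_1$ through the births of $v_2,\ldots,v_r$ to the end of the segment of $v_r$. At any given time,
$U(\xi)$ has at most $N'=N(H+1)+1$ points. We note two facts.
\begin{itemize}
 \item[(a)] Every retained point which is recoloured, or at which an event is removed, lies in $U(\xi)$.
 \item[(b)] Every retained point of $U(\xi)$ lies in $U(\Psi\xi)$.
\end{itemize}
Fact (a) is read off from the rules; in (P3) the individuals $u_i,\ldots,u_{i'-1}$ belong to the core. For (b), note
that marked individuals are never deleted, ancestry among the survivors is preserved and generations do not increase. So
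surviving core individuals stay in the core. The path retained in (P3) becomes part of $u_{i'}$, which is now essential
of generation $i\leq H$. It remains to consider the path in (P1). Erasing a loop does not change it. If $v_r$ is deleted
and $r=1$, only its starting point survives, and this lies on a core segment. If $v_r$ is deleted and $r>1$, then (P1)
applies to $\Psi\xi$ with the same $v_1,\ldots,v_{r-1}$. The first child of $v_{r-1}$ is now born later or does not exist,
so the new path contains what is left of the old one. This proves (b).

By induction, if $\zeta=\Psi^n\xi$, then the forest of $\zeta$ is a subforest of that of $\xi$, and on this subforest the
two histories have the same colours and the same events outside $U(\zeta)$.

\medskip\noindent\emph{Counting preimages.}
Fix $\zeta$. By the last statement, any $\xi$ with $\Psi^n\xi=\zeta$ is determined by the following data:
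\begin{itemize}
 \item the points of $U(\zeta)$ at which $\xi$ has an additional event, say $l$ of them;
 \item the kind of each of these events, out of at most $3d+1$: a change to a given type, or the birth of a child of a
  given type together with the information whether the subforest follows the parent or the child;
 \item for each of these births, the events $\omega_i$ on the branch which is cut off.
\end{itemize}
Each $\omega_i$ describes a population without immigration, started from one individual whose type and starting time
are fixed by $\zeta$ and the first two items. Let $p_i$ be the prior probability density of such a population. The
exponential factor in $p(\xi)$ is a product over the subforest and the cut branches. On the subforest it differs from
that in $p(\zeta)$ only along $U(\zeta)$, which has length at most $N'\tau$. Together with \eqref{eq: likratio} this gives
\begin{equation}\label{eq: ratio}
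 \frac{\tilde\pi(\xi)}{\tilde\pi(\zeta)}\leq c^k\e^{qN'\tau}\,q^l\prod_ip_i(\omega_i).
\end{equation}

For $n=1$ only sets with $|D|\leq h$ contribute. Going through $D$ in increasing order, there are at most $N'+h$
locations and $3d+1$ kinds for each event. Since $q^l\prod_ip_i(\omega_i)\leq q^h$, we obtain $\varphi_1\leq C$.

By \eqref{eq: yule} there are $z>1$ and $K\in[1,\infty)$ such that the expectation of $z^{\text{number of events}}$ under
any $p_i$ is at most $K$. Use \eqref{eq: split} repeatedly to split $D$ into the $l$ times on $U(\zeta)$ and the times on
each branch, and integrate over the branches first. As $|D|\geq n$ whenever $\varphi_n(\zeta,D)>0$, inequality
\eqref{eq: ratio} yields
\[
 z^n\int\varphi_n(\zeta,D)\Lambda(\dd D)\leq\int z^{|D|}\varphi_n(\zeta,D)\Lambda(\dd D)
 \leq c^k\e^{qN'\tau}\sum_{l\geq0}\frac{\big((3d+1)N'\tau qzK\big)^l}{l!} .
\]
The right side is finite and depends neither on $\zeta$ nor on $n$. Take $\rho=1/z$.
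\end{proof}

\begin{proposition}[Poincar\'e Inequality]\label{pr: poincare}
There is $C<\infty$ such that $\Vert f-\Pi(f)\Vert_F^2\leq C\En_F(f)$ for every finite $F$ and every $f\in\Bd_F$.
\end{proposition}

\begin{proof}
No constant in this proof depends on $F$ or $f$. Let $B=\{x:\pi(x)>0,\ |J(x)|\leq h\}$, where $h$ from
Proposition~\ref{pr: prune} is enlarged so that $\Pi(B)>0$. Trajectories in $B$ stay in a fixed finite set of states. So
the left side of \eqref{eq: dom} is bounded and vanishes for $|V|>h$, while $p_x(V)$ is bounded away from zero for
$x\in B$ and $|V|\leq h$. Hence Lemma~\ref{lem: exchange} applies to $B$.

Define the measure $\tilde\Pi_F$ on histories in the same way as $\Pi_F$, with $\tilde\pi$ in place of $\pi$. Its image
on trajectories is $\Pi_F$, and we use $\Vert\cdot\Vert_F$ for its $L^2$ norm too. Put
\[
 \Delta(\xi)=\begin{cases}|f(\xi)-f_B|&\text{if $\xi$ is terminal,}\\ |f(\xi)-f(\Psi\xi)|&\text{otherwise.}\end{cases}
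\]
Every history becomes terminal after finitely many steps, so $|f(\xi)-f_B|\leq\sum_{n\geq0}\Delta(\Psi^n\xi)$, where
undefined terms are zero. Moreover $\Delta(\zeta)=0$ unless $F\subseteq J(\zeta)$. Therefore \eqref{eq: split} and
Property~\ref{pp: mass} give, for $n\geq1$,
\[
 \Vert\Delta\circ\Psi^n\Vert_F^2=\int\tilde\Pi_F(\dd\zeta)\Delta(\zeta)^2\int\varphi_n(\zeta,D)\Lambda(\dd D)
 \leq C\rho^n\Vert\Delta\Vert_F^2 .
\]
The mean minimises the quadratic deviation when $F=\emptyset$, and $\Pi(f)=f_B=0$ otherwise. So by Minkowski's inequality
\[
 \Vert f-\Pi(f)\Vert_F\leq\Vert f-f_B\Vert_F\leq C\Vert\Delta\Vert_F .
\]
By Lemma~\ref{lem: exchange}, terminal histories contribute at most $C\En_F(f)$ to $\Vert\Delta\Vert_F^2$. We have to show
the same for the others.

Let $\xi$ be non-terminal, and let $x$ and $y$ be the trajectories of $\xi$ and $\Psi\xi$. By Property~\ref{pp: local},
$|x(t)-y(t)|\leq2h$ for all $t$. The Cauchy--Schwarz inequality and Assumption~\ref{as: kappa} give
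\[
 \int\min(p_x,p_y)\,\dd\Lambda\geq\frac12\Big(\int\sqrt{p_xp_y}\,\dd\Lambda\Big)^2
 =\frac12\exp\Big[-\int_0^\tau(\sqrt{\kappa_x}-\sqrt{\kappa_y})^2\dd t\Big]\geq\frac12\e^{-4c^2h^2\tau}=:2\beta .
\]
The variable $\sigma_y(V)=\sum_{t\in V}1/\kappa_y(t)$ has mean $\tau$ under $p_y$. By Markov's inequality, the integral
of $\min(p_x,p_y)$ over $\{\sigma_y\leq\tau/\beta\}$ is at least $\beta$. Consequently, with $T=J(x)\cup V$,
\begin{equation}\label{eq: twoterms}
\begin{split}
 \frac\beta2\Delta(\xi)^2\leq{}&\int p_x(V)(f(x)-\hat f(T))^2\Lambda(\dd V)\\
 &+\int p_y(V)\,\Ind(\sigma_y(V)\leq\tau/\beta)\,(f(y)-\hat f(T))^2\Lambda(\dd V).
\end{split}
\end{equation}
We integrate this over non-terminal $\xi$ with respect to $\tilde\Pi_F$. By \eqref{eq: decomp}, the first term gives at
most $\En_F(f)$.

For the second term, use \eqref{eq: split} to pass to an integral over $T=F\cup W$ of a sum over $\xi$ with
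$F\subseteq J(\xi)\subseteq T$. Group these $\xi$ according to $\zeta=\Psi\xi$ and $D=J(\xi)\setminus J(\zeta)$. Let $y$
be the trajectory of $\zeta$ and $V'=T\setminus J(y)$. Then $V=V'\setminus D$ and $p_y(V)=p_y(V')/\kappa_y^D$, so we
obtain at most
\[
 \int\Lambda(\dd W)\sum_{\zeta:J(\zeta)\subseteq T}\tilde\pi(\zeta)\,p_y(V')\,(f(y)-\hat f(T))^2
 \sum_{D\subseteq V',\,|D|\leq h}\frac{\varphi_1(\zeta,D)}{\kappa_y^D}\,\Ind(\sigma_y(V'\setminus D)\leq\tau/\beta).
\]
If the inner sum is not zero, then $\sigma_y(V')\leq\tau/\beta+h/\epsilon$. In that case it is at most
\[
 C\prod_{t\in V'}\Big(1+\frac1{\kappa_y(t)}\Big)\leq C\e^{\tau/\beta+h/\epsilon} .
\]
Finally, the sum of $\tilde\pi(\zeta)p_y(V')$ over the histories with trajectory $y$ equals $w(y,T)$. So the second term
of \eqref{eq: twoterms} also gives at most $C\En_F(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: main}]
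By Proposition~\ref{pr: poincare}, only Condition~\ref{as: mom} of Lemma~\ref{lem: criterion} has to be checked.
Assumption~\ref{as: lik} with $s'_a=\min(s_a,n_0)$ shows that $L$ is bounded. Assumptions~\ref{as: nu} and
\ref{as: kappa} give $\sup_t\kappa_x(t)\leq C(1+|J(x)|)^2$ whenever $\pi(x)>0$. Up to the factor $L/Z$, the measure
$\Pi_F$ is obtained by running the prior process between the points of $F$ and forcing a jump at each $t\in F$, with
weight $Q(t;s,s')$. The total weight of a forced jump is at most $q(1+|s|)$. By \eqref{eq: yule}, each moment of the
number of jumps in a run started from $s$ is bounded by a polynomial in $|s|$. Integrating over the $|F|+1$ runs from the
last to the first, we see that all moments of $1+|J(x)|$ under $\Pi_F$ are finite.
\end{proof}

\begin{remark}
No stability of the hidden process is needed; it may be supercritical or have absorbing states. The result is
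qualitative, and the constant $\gamma$ given by the proof depends on $\tau$ and on the data.
\end{remark}

\section{Processes with bounded intensities}\label{sec: bounded}

Now let $\St$ be any countable set and $\nu$ any initial distribution. The likelihood may be any bounded measurable
function of the whole trajectory. We put $\alpha=Z/\sup_xL(x)\in(0,1]$.

\begin{theorem}\label{th: bounded}
Suppose that $L$ is bounded and that there are $0<q\leq\kmax<\infty$ such that
\begin{enumerate}
 \item $Q(t;s)\leq q$ for all $t,s$,
 \item $q\leq R(t;s)-Q(t;s)\leq\kmax$ for all $t,s$.
\end{enumerate}
Then $\Gap(A)\geq\delta:=\frac12\alpha\exp(-\kmax\tau)$, and \eqref{eq: geo} holds for every $\gamma>1-\delta$. If
moreover $R$ is a constant with $R\geq Kq$ for an integer $K\geq2$, then
\begin{equation}\label{eq: gapK}
 \Gap(A)\geq\frac{(K-1)\alpha}{2+(K-2)\alpha} .
\end{equation}
\end{theorem}

In particular, uniformization at any rate $R\geq2q$ is geometrically ergodic, with a gap of at least $\alpha/2$. The
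right side of \eqref{eq: gapK} is the constant found by \citet{ALV} for iterated sampling importance resampling with $K$
particles. Our proof embeds that algorithm in one step of Algorithm~\ref{alg: RT} and ends with their application of
Jensen's inequality.

\begin{proof}
For every $x$ and $V$ we have
\[
 \sum_{y:J(y)=V}\pi(y)\leq\frac{q^{|V|}}\alpha,\qquad p_x(V)\geq q^{|V|}\exp(-\kmax\tau).
\]
Lemma~\ref{lem: exchange} thus applies to the set $B$ of all trajectories, with $b=\exp(\kmax\tau)/\alpha$. This gives
Condition~\ref{as: poin} of Lemma~\ref{lem: criterion}. Condition~\ref{as: mom} holds because $\kappa$ is bounded and
$\Pi_F$ has mass at most $q^{|F|}\e^{q\tau}/\alpha$. The first assertion follows.

For \eqref{eq: gapK}, normalise $L$ so that $\sup L=1$ and $Z=\alpha$. Generate independent trajectories
$X^1,\ldots,X^K$ from the prior by uniformization at rate $q$. Let $T$ be the union of their $K$ sets of potential jumps
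and of an independent Poisson process with intensity $R-Kq$. For each $i$, conditionally on $X^i$, the set
$T\setminus J(X^i)$ is a Poisson process with intensity $R-Q(t;X^i(t))$. Writing $\ell_i=L(X^i)$ and $f_i=f(X^i)$, we get
\[
 \En_\emptyset(f)=\frac1{K\alpha}\Ex\sum_{i=1}^K\ell_i(f_i-\hat f(T))^2
 \geq\frac1{K\alpha}\Ex\frac{\sum_{i<j}\ell_i\ell_j(f_i-f_j)^2}{\sum_i\ell_i}
 \geq\frac{K-1}{2\alpha}\Ex\frac{\ell_1\ell_2(f_1-f_2)^2}{2+\sum_{i\geq3}\ell_i} .
\]
The first inequality replaces $\hat f(T)$ by the weighted mean of the $f_i$, with $0/0=0$. In the last fraction the
numerator and denominator are independent, with means $2\alpha^2\Var_\Pi(f)$ and $2+(K-2)\alpha$. Jensen's inequality
gives \eqref{eq: gapK}.
\end{proof}

The factor $2$ cannot be lowered. In the next theorem $\tau=1$ and every leaving intensity equals $q=1$.

\begin{theorem}\label{th: sharp}
For every constant $R\in(1,2)$ there is $\eta_0>0$ with the following property. Let $0\leq\eta\leq\eta_0$, and let $X$
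be the walk on $\mathbb{Z}$ with $X(0)=0$, $Q(s,s+1)=1-\eta$ and $Q(s,s-1)=\eta$. Let
$L(x)=\Ind(x(1)\in\{1!,2!,3!,\ldots\})$. Then $\Gap(A)=0$, and \eqref{eq: geo} holds for no $\gamma<1$ and finite $M$.
\end{theorem}

\begin{proof}
Here $\kappa=R-1<1$. Choose $z\in(0,1-\kappa)$, and then $\eta_0>0$ so small that
$\theta:=\kappa+z+\eta_0/z<1-\eta_0$. For $i\geq2$ put $n=i!$ and $B_i=\{x:x(1)=n\}$. Consider one step of the algorithm
started from $\Pi(\cdot|B_i)$.

The input has $j$ downward jumps with probability proportional to $(\eta(1-\eta))^j/(j!(n+j)!)$. So it has exactly $n$
jumps with probability at least $\e^{-1/n}$. Since $|V|$ is Poisson with mean $\kappa$, we have $n\leq|T|\leq n+i$ with
probability tending to one as $i\to\infty$.

Fix such a $T$. Stage (S) draws a walk with $|T|$ steps $+1,0,-1$, which have weights $1-\eta$, $\kappa$, $\eta$,
conditioned to end at a factorial. It cannot reach $(i+1)!$. The walks ending at $n$ have total weight at least
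$(1-\eta_0)^n\kappa^i$. Those ending at or below $(i-1)!=n/i$ have total weight at most
\[
 z^{-n/i}\big((1-\eta)z+\kappa+\eta/z\big)^{|T|}\leq z^{-n/i}\theta^n .
\]
The probability of leaving $B_i$, given $T$, is thus at most $z^{-n/i}\kappa^{-i}(\theta/(1-\eta_0))^n$, which tends to
zero. Since also $\Pi(B_i)\to0$, the functions $f=\Ind_{B_i}$ show that $\Gap(A)=0$. A reversible chain which satisfies
\eqref{eq: geo} for $\Pi$-almost every $x$ has a positive spectral gap \citep{RR,RTw}, so \eqref{eq: geo} fails.
\end{proof}

\begin{remark}
For $\eta>0$ this example satisfies all three numbered hypotheses of \citet[Th.\ 1]{MN2017}, so that theorem does not
carry over verbatim to countable state spaces. For $\eta=0$ it is a pure immigration process. Hence
Assumption~\ref{as: lik} of Theorem~\ref{th: main} cannot be weakened to boundedness of the $L_j$.
\end{remark}

\begin{remark}
For every $K$, the bound \eqref{eq: gapK} is attained at $\alpha=1$ and is asymptotically attained as $\alpha\to0$. To
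see this, let $X$ be a Poisson process with rate $q$ and let $R=Kq$. If $L=1$, then $|J(x)|-q\tau$ is an eigenfunction of
$A$ with eigenvalue $1/K$, so equality holds. If $L(x)=\Ind(x(\tau)=1)$, then $\alpha=q\tau\e^{-q\tau}$ and stage (S)
picks one point of $T$ uniformly. The gap is the probability of picking a new point, namely $1-(1-\e^{-a})/a$ with
$a=(K-1)q\tau$. Its ratio to the right side of \eqref{eq: gapK} tends to one as $q\tau\to0$.
\end{remark}

\end{document}
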